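# Mixed Derivatives Matter: Sharp Rates for Two-Parameter Model Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

*Representation-Balanced Learning* (RBL; Gao et al., 2023) trains two parameter blocks, a backbone and a rotation of a simplex classifier. Its generalization analysis gives each block its own smoothness constant and learning rate. We ask what SGD guarantees when a nonnegative loss is smooth in each block and nothing is assumed about their interaction. Let $\sigma$ be the number of steps times $\sqrt{\eta^wL_w\,\eta^TL_T}$, and let $\alpha=e^{-\sigma}$. For $N$ samples and learning rates of order $1/N$, we prove four results. **1)** The worst-case model stability is $N^{-\alpha+o(1)}$, so the usual rate $1/N$ fails. **2)** The worst-case generalization gap is $N^{-\min\{2\alpha,(1+\alpha)/2\}+o(1)}$. It is polynomially smaller than the stability and has a transition at $\sigma=\log 3$. **3)** If the blocks take turns, with $k$ switches, both quantities have order $(\log N)^k/N$. **4)** RBL with bounded features keeps the rate $1/N$, because a third derivative in one block controls the interaction.

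## 1. Introduction

One way to protect rare classes in long-tailed classification is to freeze the classifier as a simplex Equiangular Tight Frame $M^\star$ (Yang et al., 2022). Gao et al. (2023) let this frame rotate. Their logits are $M^\star e^Tf(z;w)$, where $f$ is the backbone and $T$ is skew-symmetric. To explain generalization they introduce *Two-Parameter Model Stability*, which tracks $w$ and $T$ separately and gives a bound of order $1/N$.

The hypotheses printed in their Theorem 4.5 say that the loss is nonnegative and smooth in each block. The proof also uses two *cross constants*, namely Lipschitz constants for each block's gradient as a function of the other block. Are these really extra assumptions?

For convex losses they are not (Nesterov, 2012). The obvious obstruction, a large bilinear term $\langle w,T\rangle$, is excluded by nonnegativity. On the other hand, it is classical that pure second derivatives do not bound the mixed one (Mityagin, 1958). We determine what this defect costs in learning, in two steps.

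**First Step** The missing cross constant is replaced by a logarithm. Its coefficient ends up in the exponent of $N$, so it must be found exactly. We show that it equals $\sqrt{L_wL_T}$ in every dimension, and we construct a loss that attains it in all directions at once.

**Second Step** We turn this loss into learning problems on which SGD is as unstable as possible. Stability alone does not give the correct generalization rate, so we also bound the influence of groups of samples of every size. Single samples and the whole training set produce two competing rates, and both are attained.

Our contributions are the following:

- We find the exact exponents of stability and generalization for two separately smooth blocks.
- We show that when the blocks take turns, each switch costs exactly one factor $\log N$.
- We prove an $O(1/N)$ bound for RBL with no cross assumption and no bound on $T$.

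## 2. Preliminary

A function is $L$-smooth if its gradient is $L$-Lipschitz. A nonnegative $L$-smooth function satisfies $\|\nabla g\|^2\le 2Lg$. We write $\log_+=\max\{\log,0\}$.

**Definition 2.1 (Two-Parameter Problem).** A problem consists of a data distribution, two Euclidean spaces of arbitrary finite dimension, a starting point $(w_0,T_0)$, and a measurable loss $g(z;w,T)\ge0$ such that

- $g$ is $L_w$-smooth in $w$ for every $z$ and $T$;
- $g$ is $L_T$-smooth in $T$ for every $z$ and $w$;
- $g(z;w_0,T_0)\le1$ for every $z$.

Given an i.i.d. sample $S=(z_1,\dots,z_N)$, SGD makes $n$ steps with learning rates $\eta^w,\eta^T$ and independent uniform indices $i_0,\dots,i_{n-1}$. Put

$$x=\sqrt{L_w}(w-w_0),\quad y=\sqrt{L_T}(T-T_0),\quad \eta=\sqrt{\eta^wL_w\,\eta^TL_T},\quad \chi=\sqrt{\frac{\eta^wL_w}{\eta^TL_T}}.$$

In these coordinates $g$ is $1$-smooth in each block, and SGD starts at the origin with the update

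$$x_{t+1}=x_t-\chi\eta\,\nabla_xg(z_{i_t};x_t,y_t),\qquad y_{t+1}=y_t-\chi^{-1}\eta\,\nabla_yg(z_{i_t};x_t,y_t).\tag{1}$$

We assume $\eta\le1$ and set

$$\sigma=n\eta,\qquad \alpha=e^{-\sigma},\qquad m=\min\{N,1/\eta\}.$$

**Definition 2.2 (Stability and Gap).** Let $(x'_n,y'_n)$ be the output, with the same indices, after $z_1$ is replaced by an independent copy. Let $F$ and $F_S$ be the population and empirical risks. Define

$$\mathrm{Stab}=\mathbb E\big[\|x_n-x_n'\|+\|y_n-y_n'\|\big],\qquad \mathrm{Gap}=\mathbb E\big[F(x_n,y_n)-F_S(x_n,y_n)\big].$$

By symmetry, $\mathrm{Stab}$ is the sum of the two $\ell_1$ model stabilities of Gao et al. If the loss is $G$-Lipschitz on a set containing all outputs, then $|\mathrm{Gap}|\le G\cdot\mathrm{Stab}$ (Lei & Ying, 2020, Thm. 2(a)).

## 3. Methodology

### 3.1. What Replaces the Cross Constants

**Lemma 3.1 (Cross Modulus).** *Let $g(x,y)\ge0$ be $1$-smooth in each block. Then $g$ is $C^1$, and the following hold.*

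*(a) For $\delta=\|y'-y\|>0$,*
$$\|\nabla_xg(x,y')-\nabla_xg(x,y)\|\le\delta\Big[5+\log\Big(1+\frac{\sqrt{g(x,y)}}{\delta}\Big)\Big].$$
*The same holds with the blocks exchanged.*

*(b) Suppose also that $g(x,\cdot)$ has an $H$-Lipschitz Hessian for every $x$, and that $g\le\Gamma$, where $H,\Gamma\ge1$. Then $y\mapsto\nabla_xg$ and $x\mapsto\nabla_yg$ are Lipschitz with constant $6+\log(H\sqrt\Gamma)$.*

The proof applies the trapezoid rule to the four sides of a shrinking rectangle.

### 3.2. An Extremal Loss

For $r,s\ge0$ and vectors $x,y$ of the same dimension, define

$$\varphi(r,s)=\int_0^r\!\!\int_0^s\log_+\frac1{\max\{p,q\}}\,dq\,dp,\qquad \Psi(x,y)=\frac{\langle x,y\rangle}{\|x\|\|y\|}\,\varphi(\|x\|,\|y\|),$$

with $\Psi=0$ if $x=0$ or $y=0$.

**Lemma 3.2 (Amplifier).** *The function $\Psi$ is $1$-smooth in each block, $|\Psi|\le1/2$, and both block gradients have norm at most $1$. For every unit vector $\mathbf e$ and all $r,s\ge0$,*
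$$\nabla_x\Psi(r\mathbf e,s\mathbf e)=\varphi_r(r,s)\,\mathbf e,\qquad\nabla_y\Psi(r\mathbf e,s\mathbf e)=\varphi_s(r,s)\,\mathbf e.$$
*For $(r,s)\ne(0,0)$, these partial derivatives satisfy*
$$\varphi_r\ge s\log_+\frac1{\max\{r,s\}},\qquad\varphi_s\ge r\log_+\frac1{\max\{r,s\}}.$$

Taking $g=\frac12-\Psi$ shows that the coefficient $1$ of the logarithm in Lemma 3.1(a) is optimal. Gradient descent on this loss enlarges a small vector from length $\delta$ to about $\delta^\alpha$ without changing its direction. Our lower bounds store the training set in that direction.

## 4. Theoretical Analysis

The lemmas and theorems are proved in Appendices B–F.

### 4.1. Simultaneous Training

**Theorem 4.1 (Upper Bounds).** *There is $K_0=K_0(\chi)$ such that, with $K=K_0e^{K_0\sigma}$, every problem satisfies*
$$\mathrm{Stab}\le K\,\frac{m^{1-\alpha}}N,\qquad|\mathrm{Gap}|\le K\log^2(em)\,\frac{m^{1-2\alpha}+m^{(1-\alpha)/2}}N.$$

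**Theorem 4.2 (Lower Bounds).** *For $0<\varepsilon\le1$ there is $c=c(\varepsilon,\chi)>0$ with the following property. Let $\eta\le c$, $\sigma\ge\varepsilon$ and $\alpha_\varepsilon=e^{\varepsilon-(1-\varepsilon)\sigma}$. For every $N$ there are two problems, with losses in $[0,1]$, that satisfy respectively*

$$\textbf{(A)}\quad\mathrm{Gap}\ge c\,\frac{m^{(1-\alpha_\varepsilon)/2}}N,$$

$$\textbf{(B)}\quad\mathrm{Stab}\ge c\,\frac{m^{1-\alpha_\varepsilon}}N\quad\text{and}\quad\mathrm{Gap}\ge c\,\frac{m^{1-2\alpha_\varepsilon}}N.$$

Letting $\varepsilon\to0$ gives the exact exponents. We record them for $\eta=1/N$, where $\sigma$ is the number of epochs.

**Corollary 4.3 (Exact Exponents).** *Fix $\chi$, let $\eta=1/N$, and let $n/N\to\sigma\in(0,\infty)$. With suprema over all problems,*
$$\sup\mathrm{Stab}=N^{-e^{-\sigma}+o(1)},\qquad
\sup|\mathrm{Gap}|=\begin{cases}N^{-(1+e^{-\sigma})/2+o(1)},&\sigma\le\log3,\\ N^{-2e^{-\sigma}+o(1)},&\sigma\ge\log3.\end{cases}$$

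The exponents depend on the two learning rates only through their product.

*Remark 4.4.* In Theorem 4.5 of Gao et al., take all constants equal to $1$, both learning rates equal to $1/N$, and $N$ steps. For losses in $[0,1]$, its conclusion gives $\mathrm{Stab}\le4\sqrt2e^2/N$. Problem (B) with $\varepsilon=1/10$ satisfies the printed hypotheses and has $\mathrm{Stab}\ge cN^{-1/2}$. So the cross constants used in their proof, which were presumably intended as hypotheses, cannot be dropped.

*Remark 4.5.* Let $\eta=1/N$ and fix $0<\delta<1$. If $\sigma\le(1-\delta)\log\log N$, Theorem 4.1 shows that the gap tends to zero. If $\sigma\ge(1+\delta)\log\log N$, then (B) with $(1-\varepsilon)(1+\delta)=1$ has gap at least $ce^{-2e}$. For a bounded, jointly smooth loss, the usual bound $e^{O(\sigma)}/N$ rules out a constant gap until $\sigma$ has order $\log N$.

### 4.2. Alternating Training

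Now run $k+1$ stages of $N$ steps each. In even stages only $x$ moves, in odd stages only $y$ moves, and the moving block has step size $1/N$. The first stage is stage $0$.

**Theorem 4.6 (One Logarithm per Switch).** *For fixed $k\ge0$ and $N\to\infty$, both $\sup\mathrm{Stab}$ and $\sup|\mathrm{Gap}|$ have order $(\log N)^k/N$.*

The case $k=0$ corresponds to a frozen classifier. A single switch already loses the rate $1/N$.

### 4.3. Representation-Balanced Learning

Let $g(z;w,T)$ be the cross entropy of the $C$ logits $M^\star e^Tf(z;w)$, where $T$ is skew-symmetric and carries the Frobenius norm. If there are more classes than feature dimensions, pad $f$ with zeros. RBL writes $T=B-B^\top$, and an SGD step on $B$ is an SGD step on $T$ with four times the learning rate.

**Theorem 4.7 (RBL Needs No Cross Assumption).** *Suppose that $\|M^\star\|_{\rm op}\|f\|\le\rho$ everywhere, that $g$ is $L_w$-smooth in $w$ for every $z,T$, and that $n\eta^w,n\eta^T\le\tau$. Then the $\ell_1$ model stabilities of $w$, $T$ and $R=e^T$, and also $|\mathrm{Gap}|$, are at most $K'/N$. The constant $K'$ depends only on $\rho,C,L_w,\tau$.*

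## 5. Conclusion

Smoothness in each of two blocks is enough for dimension-free generalization, but at a polynomial rate that worsens with training time. We found the exact exponents for simultaneous updates and the exact order for alternating stages. RBL avoids the loss in rate because of the extra regularity of its rotation block.

Our lower bounds are worst-case constructions. Problem (A) and the problem behind Theorem 4.6 have dimension $O(N)$, while problem (B) has dimension exponential in $N$. We do not determine the smallest dimension needed for (B), or the exponents for three or more blocks.

## A. Related Work

Three lines of work are relevant: stability of SGD, mixed derivatives, and constructions of overfitting.

**Stability of SGD** Hardt et al. (2016) bound the stability of SGD for jointly smooth losses, and Zhang et al. (2021) study the tightness of those bounds. With a fixed total step length, that theory gives the rate $1/N$. Lei & Ying (2020) and Bassily et al. (2020) weaken smoothness for convex losses. Wang et al. (2021) use coordinate-wise smoothness for coordinate descent, and assume joint smoothness as well. The two-block formulation is due to Gao et al. (2023). Our proof of the gap bound adapts the dyadic decomposition of Bousquet et al. (2020), which they use for concentration inequalities.

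**Mixed Derivatives** The failure of pure second derivatives to bound the mixed one goes back to Mityagin (1958) and de Leeuw & Mirkil (1964). Konovalov (1978) gives a sharp bound in the plane under third-derivative bounds in both variables. A log-Lipschitz estimate for the gradient, with an unspecified constant, is classical potential theory. What we need from Lemmas 3.1 and 3.2 is the exact constant and a rotation-invariant extremal function. Exponents of the form $e^{-\sigma}$ are familiar from two-dimensional Euler flow (Yudovich, 1963; Bahouri & Chemin, 1994), and Lemma C.1 is a discrete version of the Osgood argument used there.

**Constructions of Overfitting** Making gradient iterates record the training set is an idea from stochastic convex optimization (Amir et al., 2021; Schliserman et al., 2025). Those constructions use nonsmooth losses. We encode the sample smoothly, using the tensor-product feature map of Stoudenmire & Schwab (2016).

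## B. The Proofs of Lem. 3.1 and Lem. 3.2

*Proof of Lemma 3.1.* The inequality $\|\nabla g\|^2\le2g$ in each block shows that $\sqrt g$ is $2^{-1/2}$-Lipschitz in each block. Hence $g$ is continuous. Each partial derivative is a uniform limit of continuous difference quotients, so $g$ is $C^1$.

Fix a base point $p$ and unit vectors $\mathbf e,\mathbf e'$ in the two blocks. Put $f(r,s)=g(p+(r\mathbf e,s\mathbf e'))$ and, for $r,s>0$,
$$\mu(r,s)=\frac{f(r,s)-f(r,-s)-f(-r,s)+f(-r,-s)}{4rs}.$$
Every $1$-smooth function $h$ of one variable satisfies
$$r\big(h'(r)+h'(-r)\big)-\big(h(r)-h(-r)\big)=\int_{-r}^rt\,h''(t)\,dt,\tag{2}$$
and the right side has absolute value at most $r^2$. Applying this to $f(\cdot,\pm s)$ and to $f(\pm r,\cdot)$ gives
$$|r\,\partial_r\mu|\le\frac r{2s},\qquad|s\,\partial_s\mu|\le\frac s{2r}.\tag{3}$$
In particular, $|\frac d{dr}\mu(r,r)|\le1/r$.

If $r\ge\sqrt{g(p)}$, the four values $f(\pm r,\pm r)$ lie in $[0,(1+\sqrt2)^2r^2]$, so $|\mu(r,r)|\le3$. Integrating downward gives, for all $r>0$,
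$$|\mu(r,r)|\le3+\log_+\big(\sqrt{g(p)}/r\big).\tag{4}$$

(a) Take $p=(x,\frac{y+y'}2)$, $r=\delta/2$ and $\mathbf e'=(y'-y)/\delta$. Apply $|h(r)-h(-r)-2rh'(0)|\le r^2$ to $f(\cdot,\pm r)$ to obtain
$$|\partial_1f(0,r)-\partial_1f(0,-r)|\le\delta\big(|\mu(r,r)|+\tfrac12\big).$$
Also $\sqrt{g(p)}/r\le2(1+\sqrt{g(x,y)}/\delta)$. Now use (4) and maximize over $\mathbf e$.

(b) If $h''$ is $H$-Lipschitz, subtracting $h''(0)$ inside the integral bounds (2) by $2Hr^3/3$. The second inequality in (3) can therefore be replaced by $|s\,\partial_s\mu|\le Hs^2/(3r)$. Along the curve $r=\sqrt H\,s^{3/2}$, $0<s\le1/H$,
$$\Big|s\frac{d\mu}{ds}\Big|\le\Big(\frac34+\frac13\Big)\sqrt{Hs}.$$
So $\mu$ varies by at most $13/6$ along the curve. The curve ends at $(1/H,1/H)$, and (4) gives $|\mu|\le6+\log(H\sqrt\Gamma)$ on it, for every base point.

Let $\bar f$ be the moving average of $f$ over $[-r,r]\times[-s,s]$, with $(r,s)$ on this curve. At each point, $\partial_1\partial_2\bar f$ equals $\mu(r,s)$ for that base point. Hence $\bar f$ has the claimed cross constants. As $s\to0$ we have $\nabla\bar f\to\nabla f$, so $f$ has them too. The directions $\mathbf e,\mathbf e'$ were arbitrary. □

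*Proof of Lemma 3.2.* We have $0\le\varphi\le\int_0^12t\log(1/t)\,dt=1/2$ and
$$\varphi_r(r,s)=\int_0^s\log_+\frac1{\max\{r,t\}}\,dt\in[0,1].$$
This gives the lower bound on $\varphi_r$. Moreover $\varphi_r$ is continuous, with $\varphi_{rr}=-\min\{1,s/r\}$ for $0<r<1$ and $\varphi_{rr}=0$ for $r>1$.

By symmetry it suffices to treat the $x$ block. The case $y=0$ is trivial, so fix $y=s\mathbf e$ with $s>0$. Put $q=\varphi(\cdot,s)$ and $k(r)=q(r)/r$, so that $\Psi=\langle x,\mathbf e\rangle k(\|x\|)$. With $r=\|x\|$, $\hat x=x/r$ and $b=\langle\hat x,\mathbf e\rangle$,
$$\nabla_x\Psi=b\,q'(r)\,\hat x+k(r)(\mathbf e-b\hat x).$$
This vector has norm at most $1$, tends to $q'(0)\mathbf e$ as $x\to0$, and equals $\varphi_r\mathbf e$ at $x=r\mathbf e$.

Next, $|k'(r)|=r^{-2}|\int_0^rtq''(t)\,dt|\le1/2$. For $r\ne0,1$, the Hessian on the plane of $\hat x$ and $\mathbf e$ is
$$\begin{pmatrix}b\,q''&\sqrt{1-b^2}\,k'\\ \sqrt{1-b^2}\,k'&b\,k'\end{pmatrix},$$
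and on the orthogonal complement it is $bk'$ times the identity. The entries of this matrix are dominated in absolute value by those of
$$Q=\begin{pmatrix}|b|&\frac12\sqrt{1-b^2}\\ \frac12\sqrt{1-b^2}&\frac12|b|\end{pmatrix}.$$
The matrix $I-Q$ has nonnegative diagonal and determinant $\frac34(1-|b|)^2$. So $Q$ has largest eigenvalue at most $1$, and the Hessian has norm at most $1$. Every segment contains only finitely many points with $r\in\{0,1\}$, so the gradient is $1$-Lipschitz. □

## C. The Proof of Thm. 4.1

**Restatement of Theorem 4.1.** *Every problem satisfies $N\,\mathrm{Stab}\le Km^{1-\alpha}$ and $N|\mathrm{Gap}|\le K\log^2(em)(m^{1-2\alpha}+m^{(1-\alpha)/2})$.*

Below, $K$ denotes quantities of the form $K_0(\chi)e^{K_0(\chi)\sigma}$, which may change from line to line.

**A modulus for the full gradient** Use the coordinates $\theta=(x/\sqrt\chi,\sqrt\chi\,y)$. Then (1) becomes $\theta_{t+1}=\theta_t-\eta\nabla g(z_{i_t};\theta_t)$, and the block smoothness constants are $\chi$ and $1/\chi$.

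Let $\Lambda=\chi+1/\chi$. Since $\|\nabla g\|^2\le2\Lambda g$, we have $\sqrt g\le1+\sqrt{\Lambda/2}\,\|\theta\|$. A step along any loss gradient, or along $\nabla F$, multiplies the right side by at most $1+\eta\Lambda$. So all runs below stay in a ball on which
$$\|\theta\|\le e^{\Lambda\sigma},\qquad\sqrt g\le e^{\Lambda\sigma},\qquad\|\nabla g\|\le G:=\sqrt{2\Lambda}\,e^{\Lambda\sigma}.$$

Take two points of this ball at distance $\delta\le2G$, with block distances $\delta_1,\delta_2$. The within-block changes of the gradient have total norm at most $\Lambda\delta$. The two rescalings cancel in the coefficient of Lemma 3.1(a), so the cross change caused by block $j$ is at most
$$\delta_j\Big(5+\log\frac{3G}{\delta_j}\Big)\le\delta_j\Big(5+\log\frac{3G}\delta\Big)+\frac\delta e.$$
The two cross changes lie in orthogonal blocks. With $D=3e^{\Lambda+6}G$, it follows that
$$\|\nabla g(z;\theta)-\nabla g(z;\theta')\|\le\omega(\delta):=\delta\log(D/\delta).\tag{5}$$

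All distances in the ball are below $D/e$, and we redefine $\omega(\delta)=D/e$ for $\delta\ge D/e$. Then $\omega$ is nondecreasing. The function $t\mapsto\omega(\sqrt t)^2$ is concave: its derivative is $\ell^2-\ell$, with $\ell=\log(D/\sqrt t)$, until $\ell=1$, and zero afterwards. Hence
$$\|\omega(X)\|_{L^2}\le\omega(\|X\|_{L^2})\quad\text{for every random }X\ge0.\tag{6}$$

**Lemma C.1.** *Let $\nu\ge\eta$. If $0\le d_t\le D/e$ and $d_t\le\nu+\eta\sum_{j<t}\omega(d_j)$ for $0\le t\le n$, then $d_n\le2D\nu^\alpha$.*

*Proof.* Let $u_t=\min\{D/e,\ \nu+\eta\sum_{j<t}\omega(d_j)\}$ and $\ell_t=\log(D/u_t)$. Then $d_t\le u_t$ and $u_{t+1}\le u_t(1+\eta\ell_t)$, so $\ell_{t+1}\ge(1-\eta)\ell_t$. With $\alpha'=(1-\eta)^n$, this gives $d_n\le D\nu^{\alpha'}$. Finally,
$$0\le\alpha-\alpha'\le ne^{-(n-1)\eta}\eta^2/2\le\eta,$$
so $\nu^{\alpha'}\le\eta^{-\eta}\nu^\alpha\le2\nu^\alpha$. □

**Stability** Let $M_i$ be the number of times index $i$ is drawn. If $M_1=0$, the two runs coincide. Otherwise, by (5), their distance satisfies Lemma C.1 with $\nu=2G\eta M_1$. Since $M_1$ is an integer with mean $n/N$,
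$$\mathrm{Stab}\le K\,\mathbb E(\eta M_1)^\alpha\le K\min\Big\{\frac{\sigma\eta^{\alpha-1}}N,\Big(\frac\sigma N\Big)^\alpha\Big\}\le K\frac{m^{1-\alpha}}N.$$

**Removing a group of samples** Condition on the indices until the last step of the proof. Let $U=\{i:M_i\ge1\}$, so that $|U|\le(1+\sigma)m$. Put $\psi_i=F-g(z_i;\cdot)$. At each fixed point, $\psi_i$ and $\nabla\psi_i$ have mean zero.

For nonempty $I\subset U$, let $\theta^I_t$ be the run that uses $\nabla F$ whenever $i_t\in I$. It does not depend on $(z_i)_{i\in I}$. We have
$$\theta_t-\theta_t^I=-\eta\sum_{j<t}\big[\nabla g(z_{i_j};\theta_j)-\nabla g(z_{i_j};\theta_j^I)\big]+\sum_{i\in I}\ \eta\!\!\sum_{j<t,\ i_j=i}\!\!\nabla\psi_i(\theta^I_j).$$
Given the samples outside $I$, the terms indexed by $i\in I$ are independent, centered, and bounded by $2G\eta M_i$. Their sum therefore has $L^2$ norm at most $2G\sqrt{q(I)}$, where
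$$q(I)=\sum_{i\in I}\big(\eta^2M_i^2+m^{-2}\big).$$
Apply (5), (6) and Lemma C.1 to the $L^2$ distances. Dropping the subscript $n$, we get
$$\|\theta-\theta^I\|_{L^2}\le d(I):=4DG\,q(I)^{\alpha/2},\qquad\omega(2d(I))\le K\log(em)\,q(I)^{\alpha/2}.\tag{7}$$
The second inequality uses $d(I)\ge1/m$.

**Dyadic decomposition** Unused samples contribute nothing to the gap, so we must bound $\sum_{i\in U}\mathbb E\psi_i(\theta)$. Expand $\psi_i$ at $\theta^{\{i\}}$. Both $\psi_i(\theta^{\{i\}})$ and $\langle\nabla\psi_i(\theta^{\{i\}}),\theta^{\{i\}}\rangle$ have mean zero, and $\nabla\psi_i$ has modulus $2\omega$. By Cauchy–Schwarz, (6) and (7),
$$\big|\mathbb E\psi_i(\theta)-\mathbb E\langle\nabla\psi_i(\theta^{\{i\}}),\theta\rangle\big|\le K\log(em)\,q(\{i\})^\alpha.$$
By Hölder's inequality, these errors sum to at most $K\log(em)\,m^{1-\alpha}q(U)^\alpha$.

Order $U$. For $0\le j\le J=\lceil\log_2|U|\rceil$, split it into consecutive cells of size $2^j$, the last possibly shorter. For a cell $I$ below the top level, let $I^+$ be its parent, and define
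$$X_I=\sum_{i\in I}\big[\nabla\psi_i(\theta^I)-\nabla\psi_i(\theta^{I^+})\big].$$
Also let $X_{\rm top}=\sum_{i\in U}\nabla\psi_i(\theta^U)$. Telescoping gives
$$\sum_{i\in U}\nabla\psi_i(\theta^{\{i\}})=X_{\rm top}+\sum_IX_I.$$

Given the samples outside $I$, the summands of $X_I$ are independent and centered. Therefore
$$|\mathbb E\langle X_I,\theta\rangle|=|\mathbb E\langle X_I,\theta-\theta^I\rangle|\le2\sqrt{|I|}\,\omega(2d(I^+))\,d(I)\le K\log(em)\sqrt{|I|}\,q(I^+)^\alpha.$$
Level $j$ has at most $2|U|/2^j$ cells, and $\sum_Iq(I^+)\le2q(U)$ on that level. By Hölder's inequality, its total contribution is at most
$$K\log(em)\,2^{j(\alpha-1/2)}\,m^{1-\alpha}q(U)^\alpha.$$
The same centering gives $|\mathbb E\langle X_{\rm top},\theta\rangle|\le K\sqrt m\,q(U)^{\alpha/2}$.

Finally, average over the indices. We have
$$\mathbb Eq(U)\le\eta^2\Big(n+\frac{n^2}N\Big)+\frac{1+\sigma}m\le\frac{(1+\sigma)^2}m.$$
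Also $J\le K\log(em)$ and $2^{j(\alpha-1/2)}\le K\max\{1,m^{\alpha-1/2}\}$. Jensen's inequality yields
$$N|\mathrm{Gap}|\le K\log^2(em)\big(m^{1-2\alpha}+m^{1/2-\alpha}\big)+Km^{(1-\alpha)/2}.$$
Since $1/2-\alpha\le(1-\alpha)/2$, the theorem follows. □

## D. The Proof of Thm. 4.2

**Restatement of Theorem 4.2.** *For small $\eta$ and $\sigma\ge\varepsilon$, one problem has $N\,\mathrm{Gap}\ge cm^{(1-\alpha_\varepsilon)/2}$. Another has $N\,\mathrm{Stab}\ge cm^{1-\alpha_\varepsilon}$ and $N\,\mathrm{Gap}\ge cm^{1-2\alpha_\varepsilon}$.*

We assume $\varepsilon\le1/9$, $\sigma\ge9\varepsilon$ and $\eta\le\varepsilon/4$, and prove the bounds with
$$\beta=e^{9\varepsilon-(1-5\varepsilon)\sigma}\le e$$
in place of $\alpha_\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/9$ then gives the theorem. Constants $c>0$ depend only on $\varepsilon$ and $\chi$.

The first lemma uses one extra coordinate as a clock, so that a single loss runs four losses in succession.

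**Lemma D.1 (Clock).** *There is $\varrho=\varrho(\varepsilon,\chi)\in(0,1/4]$ with the following property. Let $G_1,\dots,G_4$ be functions of $(z;x,y)$ that are $1$-smooth in each block, with $|G_k|\le\varrho$ and $\|\nabla_xG_k\|\le\varrho$. After one coordinate is appended to the first block, there is a loss $g$ with values in $[0,1]$, $1$-smooth in each block, for which every run has four consecutive phases. In phase $k$, the pair $(x,y)$ makes the step (1) for $\lambda_tG_k$, with some $\lambda_t\in[0,1]$. Moreover:*

1. *Phase 1 has at most $1/\eta$ steps. It includes the first $n_1=\lceil\varepsilon/(2\eta)\rceil$ steps, on which $\lambda_t\ge1/2$.*
2. *Over phase 2, $\sum\eta\lambda_t\ge\varepsilon/4$.*
3. *Over phase 3, $\sum\eta\lambda_t\ge(1-4\varepsilon)\sigma-9\varepsilon$.*
4. *At the final iterate, $g-(1-2\varepsilon)G_4$ does not depend on $z$.*

*Proof.* Put $\varepsilon_1=\varepsilon\min\{1,\chi\}$, $a_0=\sqrt{\chi\varepsilon_1}/4$ and $\tau_*=(1-\varepsilon)\sigma-2\varepsilon\ge6\varepsilon$. Define
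$$a(\tau)=a_0\big(e^{-\varepsilon_1|\tau|}+e^{-\varepsilon_1|\tau-\tau_*|}\big),\qquad\xi(\tau)=\int_0^\tau a.$$
The map $\xi$ sends $\mathbb R$ onto a bounded open interval. Regard $a$ as a function of $\xi$, and extend it by zero outside this interval. It is $\varepsilon_1$-Lipschitz. Hence $V(\xi)=\chi^{-1}\int_\xi^\infty a\,d\xi'$ is $\varepsilon$-smooth, and
$$0\le V\le\chi^{-1}\int a^2\,d\tau\le1/4.$$

Choose $C^2$ gates $\kappa_k(\xi)\in[0,1]$, extended by constants outside the interval, as follows.

| Gate | Equals $1$ for $\tau$ in | Vanishes for $\tau$ outside |
|---|---|---|
| $\kappa_1$ | $(-\infty,\varepsilon]$ | $(-\infty,2\varepsilon)$ |
| $\kappa_2$ | $[3\varepsilon,4\varepsilon]$ | $(2\varepsilon,5\varepsilon)$ |
| $\kappa_3$ | $[6\varepsilon,\tau_*]$ | $(5\varepsilon,\tau_*+\varepsilon)$ |
| $\kappa_4$ | $[\tau_*+2\varepsilon,\infty)$ | $(\tau_*+\varepsilon,\infty)$ |

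Every transition lies within distance $1$ of $0$ or $\tau_*$, where $a\ge a_0/e$. It therefore has $\xi$-length at least $\varepsilon a_0/e$. So the gates can be chosen with their first two derivatives bounded in terms of $\varepsilon,\chi$ alone. Set
$$g=\tfrac12+V(\xi)+(1-2\varepsilon)\sum_k\kappa_k(\xi)\,G_k(z;x,y).$$
This loss takes values in $[0,1]$ and is $1$-smooth in $y$. For small $\varrho$, the sum is $(1+\varepsilon)$-smooth in $(x,\xi)$. Since $\varepsilon+(1-2\varepsilon)(1+\varepsilon)\le1$, the loss is $1$-smooth in that block too.

A step changes $\xi$ by
$$\eta a(\xi)-\chi\eta(1-2\varepsilon)\sum_k\kappa_k'(\xi)G_k.$$
The second term is nonzero only where $a\ge a_0/e$. For small $\varrho$, its absolute value is at most $\varepsilon/4$ times the first term. Along the step, $a$ changes by at most $2\varepsilon_1\eta a\le\varepsilon a/4$. Thus $\tau$ increases by an amount in $[(1-\varepsilon)\eta,(1+\varepsilon)\eta]$ at every step.

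This gives item 1. It also gives $\tau_n\ge\tau_*+2\varepsilon$, which is item 4. A subinterval of $[0,\tau_*]$ of length $\ell$ contains at least $\ell/((1+\varepsilon)\eta)-1$ iterates. Where the active gate equals $1$ we have $\lambda_t=1-2\varepsilon$, and items 2 and 3 follow. □

Both problems use $G_3=-\varrho^2\Psi(x/\varrho,y/\varrho)$, which is admissible by Lemma 3.2.

**Lemma D.2 (Amplification).** *Let $0<\delta\le1$ and $\eta\log(1/\delta)\le\varepsilon$. Suppose that phase 3 starts at $(r_0\mathbf e,0)$, where $\|\mathbf e\|=1$ and $r_0\ge\delta$. Then it ends with $x+y=r_*\mathbf e$, where $r_*\ge c\,\delta^\beta$.*

*Proof.* By Lemma 3.2, the iterates have the form $(\varrho r\mathbf e,\varrho s\mathbf e)$ with $r,s\ge0$. Let $\bar\chi=\max\{\chi,1/\chi\}$ and
$$p=\sqrt{\bar\chi}\,\big(r/\sqrt\chi+\sqrt\chi\,s\big),\qquad\ell=\log_+(1/p).$$
Then $r+s\le p\le\bar\chi(r+s)$, and initially $\ell\le\log(1/\delta)$. A step increases $p$ by
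$$\lambda_t\eta\sqrt{\bar\chi}\,\big(\sqrt\chi\,\varphi_r+\varphi_s/\sqrt\chi\big)\ge\lambda_t\eta\,p\,\ell.$$
Since $\log(1+t)\ge(1-\varepsilon)t$ on $[0,\varepsilon]$, the step multiplies $\ell$ by at most $1-(1-\varepsilon)\lambda_t\eta$. By item 3, the phase ends with $\ell\le\beta\log(1/\delta)$. Hence $r_*\ge\varrho\delta^\beta/\bar\chi$. □

We apply this lemma only with $\delta\ge c/m\ge c\eta$, so its hypothesis holds for small $\eta$.

**The data** Let $z$ be uniform on $Z=\{1,\dots,2N\}$. Suppose that at the final iterate $G_4(z)=-h_z$, where $h_z\ge0$ and $h_z=0$ for $z\notin S$. Then $\sum_zh_z\le\sum_ih_{z_i}$, and item 4 gives
$$\mathrm{Gap}=(1-2\varepsilon)\,\mathbb E\Big[\frac1N\sum_ih_{z_i}-\frac1{2N}\sum_zh_z\Big]\ge\frac14\,\mathbb Eh_{z_1}\ge\frac1{4N}\,\mathbb E\sum_zh_z.\tag{8}$$

**Recording the sample** Let $c_0$ be a small enough absolute multiple of $\varrho$. The first block contains a vector $u\in\mathbb R^Z$, and we take $G_1=-c_0\arctan u_z$.

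Each step of phase 1 adds between $0$ and $\chi\eta$ to the sampled coordinate. All coordinates therefore stay below $\chi$, and each of the first $n_1$ steps adds at least $c\eta$. After phase 1, $u$ is nonnegative and supported on at most $m$ training points. Moreover,
$$\|u\|_1\ge c,\qquad\|u\|\ge c/\sqrt m,\qquad\mathbb E\|u\|^2\le\chi^2(\eta+2/N)\le3\chi^2/m.\tag{9}$$
The last bound holds because two different steps see the same value of $z$ with probability at most $2/N$.

**Problem (A)** Take $x=u$, $y\in\mathbb R^Z$, $G_2=0$ and $G_4=-c_0\arctan(x_z+y_z)$.

By Lemma D.2, phase 3 ends with $x+y=r_*u/\|u\|$ and $r_*\ge cm^{-\beta/2}$. Phase 4 only increases coordinates, and only those in $S$. Use $\arctan t\ge t/2$ on $[0,1]$, followed by (8), (9) and Jensen's inequality:
$$\mathrm{Gap}\ge\frac{c\,m^{-\beta/2}}N\,\mathbb E\frac{\|u\|_1}{\|u\|}\ge c\,\frac{m^{(1-\beta)/2}}N.$$

**Problem (B)** The first block is now $(u,x)$, and $x,y\in(\mathbb R^2)^{\otimes Z}$. Define the unit vector
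$$\Phi(u)=\bigotimes_{z\in Z}(\cos\vartheta_z,\sin\vartheta_z),\qquad\vartheta_z=\arctan u_z.$$
Let $P_z$ project factor $z$ onto its second coordinate. These projections are diagonal in the product basis, and $\|P_z\Phi(u)\|=|\sin\vartheta_z|$.

Write $\partial_z$ for the derivative in $\vartheta_z$. The vectors $\Phi$, $\partial_z\Phi$ and $\partial_z\partial_{z'}\Phi$ for $z<z'$ are orthonormal, and $\partial_z^2\Phi=-\Phi$. Along any unit-speed line in $u$ we have $\|\vartheta'\|,\|\vartheta''\|\le1$. It follows that $\|\Phi'\|\le1$ and $\|\Phi''\|\le2$, whatever the value of $N$. Hence the following functions are admissible in Lemma D.1:
$$G_2=-\frac{c_0}{m^2}\Big\langle\Phi(mu),\frac{mx}{\sqrt{1+m^2\|x\|^2}}\Big\rangle,\qquad G_4=-c_0\,\frac{\|P_z(x+y)\|^2}{1+\|P_z(x+y)\|^2}.$$

Phase 2 starts at $x=0$. At a point $x=r\Phi(mu)$, the identity $\|\Phi\|\equiv1$ gives
$$\nabla_uG_2=0,\qquad\nabla_xG_2=-\frac{c_0}m(1+m^2r^2)^{-3/2}\,\Phi(mu).$$
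So $u$ stays fixed, and by item 2 the phase ends at $x=r\Phi(mu)$ with $r\ge c/m$. By Lemma D.2, phase 3 ends with
$$v:=x+y=r_*\Phi(mu),\qquad r_*\ge cm^{-\beta}.$$
Each step of phase 4 adds a nonnegative multiple of some $P_zv$ to $v$. It thus multiplies each coordinate of $v$ by a factor of at least $1$. At the final iterate,
$$\|P_zv\|\ge cm^{-\beta}\sin\arctan(mu_z),\qquad P_zv=0\ \text{ for }z\notin S.\tag{10}$$

Let $M$ count the draws of index $1$ among the first $n_1$ steps, and let $\mathcal E=\{M>\mathbb EM/2\}$. Since $\mathbb EM\ge\varepsilon/(2\eta N)$, the Paley–Zygmund inequality gives
$$\Pr(\mathcal E)\ge\frac{\mathbb EM}{4(1+\mathbb EM)}\ge c\,\frac mN.$$
On $\mathcal E$ we have $u_{z_1}\ge c\eta M\ge c\max\{\eta,1/N\}=c/m$. By (10), $\|P_{z_1}v\|\ge cm^{-\beta}$ on this event. Now (8) gives $\mathrm{Gap}\ge cm^{1-2\beta}/N$.

Independently of $\mathcal E$, the value $z_1$ is absent from the modified sample with probability at least $1/2$. In that case the modified output $v'$ has $P_{z_1}v'=0$. Therefore
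$$\mathrm{Stab}\ge\mathbb E\|v-v'\|\ge c\,m^{1-\beta}/N.\qquad\square$$

## E. The Proof of Thm. 4.6

**Restatement of Theorem 4.6.** *With $k$ switches, the worst-case stability and gap have order $(\log N)^k/N$.*

*Proof.* Constants here depend only on $k$. The iterates stay in the ball of Appendix C for $\chi=1$ and $\sigma=k+1$. Since $|\mathrm{Gap}|\le G\cdot\mathrm{Stab}$, it suffices to bound the stability from above and the gap from below.

**Upper bound** Assume $M_1\ge1$, since otherwise the two runs coincide. Put $\nu=2GM_1/N\ge1/N$. Let $\Delta_j$ be the larger block distance between the runs after stage $j$, with $\Delta_{-1}=0$.

During stage $j$, the frozen block contributes at most $\omega(\Delta_{j-1})$ to the difference of gradients. The loss is $1$-smooth in the moving block. Grönwall's inequality gives
$$\Delta_j\le e\big(\Delta_{j-1}+\omega(\Delta_{j-1})+\nu\big).$$
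By induction, $\Delta_k\le K\nu\log^k(eN)$. Now use $\mathbb EM_1=k+1$.

**Lower bound** Let $z$ be uniform on $Z=\{1,\dots,2N\}$. Take $x,y\in\mathbb R^Z$ and $b=(2N)^{-1/2}$. With the one-dimensional $\Psi$, set
$$g(z;x,y)=\frac12-\frac{b^2}2\sum_{\zeta\in Z}\Psi\Big(\frac{x_\zeta}b,\frac{y_\zeta}b\Big)-\frac18\arctan(x_z+y_z).$$
This loss takes values in $[0,1]$ and is $1$-smooth in each block. Along every run, all coordinates are nonnegative and nondecreasing. Those outside $S$ stay zero.

With probability at least $1-1/e$, index $1$ is drawn in stage $0$. On this event the stage ends with $x_{z_1}\ge r_0$, where
$$r_j=\frac1{16N}\Big(\frac{\log N}{10}\Big)^j.$$
Take $N$ so large that $r_j\le N^{-3/4}$ for all $j\le k$ and $bN^{3/4}\ge N^{1/5}$.

Suppose that in stage $j\ge1$ the frozen $z_1$-coordinate is at least $r_{j-1}$. Each partial derivative of $\varphi$ is nondecreasing in the other variable. By Lemma 3.2, while the moving $z_1$-coordinate is at most $N^{-3/4}$, every step increases it by at least
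$$\frac{r_{j-1}}{2N}\log\big(bN^{3/4}\big)\ge\frac{r_j}N.$$
It therefore ends the stage at $r_j$ or above. By induction and the computation in (8),
$$\mathrm{Gap}\ge\tfrac1{16}\,\mathbb E\arctan(x_{z_1}+y_{z_1})\ge c\,(\log N)^k/N.\qquad\square$$

## F. The Proof of Thm. 4.7

**Restatement of Theorem 4.7.** *RBL with bounded features, smoothness in $w$, and bounded total step length has stability and gap $O(1/N)$.*

*Proof.* Let $T$ and $A$ be skew-symmetric. By Duhamel's formula, the $j$-th derivative of $t\mapsto e^{T+tA}$ is an average of products of orthogonal matrices and $j$ copies of $A$. For $j\ge1$, its Frobenius norm is therefore at most $\|A\|_F^j$. In particular,
$$\|e^T-e^{T'}\|_F\le\|T-T'\|_F.\tag{11}$$

The first three derivatives of cross entropy along a unit logit direction are bounded by absolute constants. By the chain rule and polarization, $g$ is smooth in $T$ and has a Lipschitz Hessian in $T$, with constants depending only on $\rho$. Also $0\le g\le\log C+2\rho$.

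After rescaling the blocks, Lemma 3.1(b) shows that $g$ is jointly $L$-smooth for some $L=L(\rho,C,L_w)$. Its gradient is then bounded by $G=\sqrt{2L(\log C+2\rho)}$.

The argument of Hardt et al. (2016) now applies. The expected distance $d_t$ between neighboring runs satisfies $d_0=0$ and
$$d_{t+1}\le\Big(1+\frac{L\tau}n\Big)d_t+\frac{2G\tau}{nN}.$$
Hence $d_n\le2G\tau e^{L\tau}/N$. This bounds the stabilities of $w$ and $T$, and by (11) that of $R$. Finally, $|\mathrm{Gap}|\le Gd_n$. □
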